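\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newcommand{\E}{\operatorname{E}}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\addr}{\operatorname{addr}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem}

\begin{document}

\title{Locating the Best Junta from a Random Walk:\\ A Nearly Tight Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a random walk on $\{-1,1\}^n$ be labeled by an arbitrary Boolean function $f$, and let $\opt(f)$ be the distance from $f$ to the class of $k$-juntas. We show that for small $\eps$ and $n\geq k^{11}$, the walk must have length
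\[\frac nk\cdot\exp\Big(\Omega\Big(\min\Big\{k,\ \frac{\sqrt k}{\eps\sqrt{\log(1/\eps)}}\Big\}\Big)\Big)\]
before one can name $k$ variables that carry a junta with error $\opt(f)+\eps$, or estimate $\opt(f)$ to within $\eps$. The bound is nearly tight: $n\log^2n\cdot\exp(O(\sqrt k/\eps))$ steps suffice for both tasks. Thus both are much easier than learning when $\eps\gg1/\sqrt k$. Slightly below this accuracy they require $n\cdot 2^{k-o(k)}$ steps, although $2^{\tilde O(\sqrt k)}$ non-adaptive queries are known to be enough.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Suppose that we watch a system with $n$ binary attributes, one of which changes at each time step, and that every state comes with a label. We would like to know which $k$ attributes explain the labels best, and how good that explanation is. Arpe and Mossel~\cite{AM08} studied this situation when the states form a random walk on the hypercube and the labels come from an arbitrary function~$f$. They showed that a {\em $k$-junta} (a function of at most $k$ variables) whose error is within $\eps$ of the optimum $\opt(f)$ can be found in time $\poly(n,2^{k^2},\eps^{-k})$.

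Their algorithm scores each candidate set $J$ of $k$ variables by holding a majority vote in each of the $2^k$ subcubes determined by~$J$. This takes a walk whose length is exponential in~$k$. If the truth table of the junta is wanted, such a length cannot be avoided. A walk of $m$ steps shows on average at most $1+mk/n$ assignments to $J$, so $\Omega(n2^k/k)$ steps are needed even without noise.

The algorithm also delivers two much smaller objects: a near-optimal set $J$, and its score, which approximates $\opt(f)$. We call the tasks of producing them {\em selection} and {\em estimation}. Every proper agnostic learner solves the first, and the second tells us whether learning is worth the effort (cf.~\cite{KV18}). The counting argument above says nothing about either. Indeed, without noise, a relevant variable gives itself away as soon as flipping it changes the label. How far can the length of the walk be reduced for these tasks in the agnostic setting?

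\subsection{Our Results and Techniques}

Our main result is a lower bound that holds regardless of running time.

\begin{theorem}\label{thm:main}
There are constants $c,C,\eps_0,k_0>0$ such that the following holds for $k\geq k_0$, $n\geq k^{11}$, and $0<\eps\leq\eps_0$. Every algorithm that solves selection or estimation with accuracy $\eps$ needs a random walk of length at least
\begin{equation}\label{eqn:main}
\frac{n}{32k}\cdot\min\left\{\exp\left(\frac{c\sqrt k}{\eps\sqrt{\ln(1/\eps)}}\right),\ 2^{(1-C\eps)k}\right\}\;.
\end{equation}
\end{theorem}

The second term is nearly attained by disagreement minimization, which can be run on $O(n\log n\cdot(2^k+k\log n)/\eps^2)$ steps (see Section~\ref{sec:model}). We show that the exponent of the first term is optimal up to the factor $\sqrt{\ln(1/\eps)}$.

\begin{theorem}\label{thm:upper}
For $n\geq2$, $1\leq k\leq n$, and $0<\eps\leq1/2$, selection and estimation can be solved with accuracy $\eps$ from a random walk of length $n\log^2n\cdot\exp(O(\sqrt k/\eps))$. The running time is $\poly(n)\cdot(k/\eps)^{O(k)}\cdot\exp(O(\sqrt k/\eps))$.
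\end{theorem}

The two theorems locate a threshold near $\eps=1/\sqrt k$. If $\eps\sqrt k\ra\infty$, then $n\log^2n\cdot2^{o(k)}$ steps suffice. If $\eps\leq c/\sqrt{k\ln k}$, then $n\cdot2^{k-o(k)}$ steps are necessary, so that naming the variables already forces us to see $2^{k-o(k)}$ of the subcubes. For small constant $\eps$ and $k\leq n^{1/11}$, walks of polynomial length solve the two tasks if and only if $k=O(\log^2n)$, whereas they permit learning only for $k=O(\log n)$.

The following table compares the number of labels needed in three models when $n=k^{11}$. The middle column is the contribution of this paper. The last column is explained at the end of Section~\ref{sec:lower}.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
accuracy $\eps$ & non-adaptive queries~\cite{NP24} & random walk & independent examples\\ \hline
small constant & $2^{\tilde\Theta(\sqrt k)}$ & $2^{\Theta(\sqrt k)}$ & $2^{\Theta(k)}$\\
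$k^{-\alpha}$, $0<\alpha<1/2$ & $2^{\tilde\Theta(\sqrt k)}$ & $2^{\tilde\Theta(k^{1/2+\alpha})}$ & $2^{\Theta(k)}$\\
$k^{-\alpha}$, $\alpha>1/2$ & $2^{\tilde\Theta(\sqrt k)}$ & $2^{(1\pm o(1))k}$ & $2^{(1\pm o(1))k}$
\end{tabular}
\end{center}

The labels in our lower bound are read from a random table. A set of $k$ variables chooses the row, and other variables choose the column through an {\em address function}. We use two distributions on rows whose average biases differ by $\Omega(1/L)$ but which agree on any $L$ entries, where $L=\Theta(1/\eps)$. The main technical step (Proposition~\ref{prop:slow}) is an address function that a walk can only read slowly. It is defined on a constant fraction of the cube. Yet, apart from rare late returns to a row, the walk moves to a new column of its current row with probability only $\exp(-\Omega(\sqrt{k/\log L}))$. A walk has to make $L$ such moves one after another, so these probabilities multiply.

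The algorithm behind Theorem~\ref{thm:upper} uses just these rare events. The score of $J$ is approximately a polynomial of degree $O(1/\eps)$ in the bias of a subcube, averaged over the subcubes. We extract each factor of a monomial from stretches of the walk that happen to avoid~$J$, at a cost of $\exp(O(\sqrt k))$ per factor. We do not know which theorem has the right power of $\log(1/\eps)$ in the exponent.

\subsection{Related Work}

Bshouty et al.~\cite{BMOS05} showed that DNF formulas are learnable from random walks. After~\cite{AM08}, Jackson and Wimmer~\cite{JW14} extended agnostic junta learning to more general walks, and Cornacchia et al.~\cite{CMM26} analyzed gradient descent on juntas with random walk data. All of these algorithms produce a complete hypothesis.

With membership queries, estimation is known as {\em tolerant junta testing}. De et al.~\cite{DMN19} solved it with $2^k\poly(k,1/\eps)$ queries, Iyer et al.~\cite{ITW21} with $2^{\tilde O(\sqrt{k/\eps})}$, and Chen, Patel, and Servedio~\cite{CPS25} with $2^{\tilde O(k^{1/3})}$ for constant~$\eps$. Closest to our work are the results on {\em non-adaptive} queries. Building on~\cite{PRW22}, Chen et al.~\cite{CDLNS24} proved a lower bound of $2^{\Omega(\sqrt k)}$ for constant $\eps$. Nadimpalli and Patel~\cite{NP24} then determined the complexity to be $2^{\tilde\Theta(\sqrt{k\log(1/\eps)})}$ for $\eps\geq2^{-O(k)}$. A random walk is a non-adaptive strategy, so these lower bounds apply to it, and they are the strongest earlier ones that we know of. Theorem~\ref{thm:main} replaces the factor $\sqrt{\log(1/\eps)}$ in the exponent by almost $1/\eps$. By the upper bound of~\cite{NP24}, no argument that covers all non-adaptive strategies can do this. We know of no earlier algorithm for either task that uses a walk of length subexponential in~$k$.

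Several ingredients come from earlier work. The split into row and column variables, with a neutral band between informative regions, follows~\cite{PRW22,CDLNS24}. Our address function resembles the uniquely satisfied terms of Talagrand's DNF as used in~\cite{CDLNS24}. Those proofs rely on hiding which variables play which role, whereas ours reveals the partition. Priors with matching moments were used for $\ell^1$-norms by Lepski et al.~\cite{LNS99} and by Cai and Low~\cite{CL11}. On the algorithmic side, approximating a subcube average by a polynomial in a local operator, and reusing one sample for all sets $J$, are ideas found in~\cite{NP24}. Their estimator needs many labels around a common center, which a walk does not supply. Our truncation of a product of series by total order follows Sherstov's construction of robust polynomials~\cite{She13}. Discarding variables of small low-degree influence is standard~\cite{GKK08,DMN19}.

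\subsection{Organization of This Paper}

Section~\ref{sec:prelim} fixes notation and states the results that we quote, and Section~\ref{sec:model} defines the two tasks. The address function is analyzed in Section~\ref{sec:address}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:lower} and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. Two elementary proofs are given in the Appendix. We have not optimized constants, including the exponent~$11$.

\section{Preliminaries}\label{sec:prelim}

We mostly use the notation of~\cite{AM08}. Thus $x\odot x'$ is the coordinate-wise product, $x\odot e_i$ is $x$ with coordinate $i$ flipped, $x|_J$ is the restriction of $x$ to $J\subseteq[n]$, and $\chi_S(x)=\prod_{i\in S}x_i$. Inner products and norms of functions refer to the uniform distribution, and $\hat f(S)=\langle f,\chi_S\rangle$. For an operator, $\|\cdot\|$ denotes the norm induced by $\|\cdot\|_2$.

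Let $A_J$ be the operator that averages over the variables outside of $J$:
\[A_Jf(x)=\E_y\big[f(y)\ \big|\ y|_J=x|_J\big]=\sum_{S\subseteq J}\hat f(S)\chi_S(x)\;.\]
It does not increase $\|\cdot\|_1$, and $A_IA_J=A_{I\cap J}$. For $f:\{-1,1\}^n\ra\{-1,1\}$, a closest Boolean function of the variables in $J$ is the sign of $A_Jf$. Its distance from $f$ is
\begin{equation}\label{eqn:optJ}
\opt_J(f)=\frac{1-\|A_Jf\|_1}{2}\;.
\end{equation}
This quantity does not increase when $J$ grows, and $\opt(f)=\min_{|J|\leq k}\opt_J(f)$.

By Hoeffding's bound, an average of $N$ independent variables with values in $[-1,1]$ deviates from its mean by more than $\zeta$ with probability at most $2e^{-N\zeta^2/2}$. By the Berry--Esseen theorem, the distribution function of $b^{-1/2}(x_1+\dots+x_b)$ is within $b^{-1/2}$ of the standard normal one. We also need the following.

\begin{lemma}[{\cite[Lemma~1]{CL11}}]\label{lem:priors}
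For every sufficiently large even $L$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ that are symmetric about $0$, have the same moments of orders $0,\ldots,L$, and satisfy
\[\E_{\mu\sim\nu_1}|\mu|-\E_{\mu\sim\nu_0}|\mu|\geq\frac1{2L}\;.\]
\end{lemma}

In~\cite{CL11} the difference equals $2\delta_L$, where $\delta_L$ is the error of the best uniform approximation of $|t|$ on $[-1,1]$ in degree~$L$. The form above follows from Bernstein's theorem that $L\delta_L\ra0.280\ldots$

Finally, the Chebyshev polynomial $T_r$ is bounded by $1$ on $[-1,1]$ and satisfies $T_r(1+s)\geq1+r^2s$ for $s\geq0$. The absolute values of its coefficients sum to at most~$3^r$. Let $p\geq2$ be even. Truncating the expansion $|t|=\frac2\pi+\frac4\pi\sum_{j\geq1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(t)$ after $j=p/2$ gives numbers $\alpha_0,\ldots,\alpha_p$ with
\begin{equation}\label{eqn:abs}
\max_{|t|\leq1}\Big||t|-\sum_{\ell=0}^p\alpha_\ell t^\ell\Big|\leq\frac1p\qquad\text{and}\qquad\sum_{\ell=0}^p|\alpha_\ell|\leq2\cdot3^p\;.
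\end{equation}

\section{The Random Walk Model}\label{sec:model}

\subsection{Selection and Estimation}

A {\em random walk of length $m$} is a sequence $x^0,\ldots,x^m$ in which $x^0$ is uniform and each further point arises from its predecessor by flipping a uniformly chosen coordinate. An algorithm receives $k$, $\eps$, and the pairs $(x^t,f(x^t))$, and it may toss coins. It solves
\begin{itemize}
\item {\em selection} with accuracy $\eps$ if it outputs a set $J$ with $|J|\leq k$ and $\opt_J(f)\leq\opt(f)+\eps$;
\item {\em estimation} with accuracy $\eps$ if it outputs a number within $\eps$ of $\opt(f)$.
\end{itemize}
In both cases it must succeed with probability at least $2/3$ for every $f:\{-1,1\}^n\ra\{-1,1\}$.

\subsection{Restarting the Walk}

The updating walk of~\cite{BMOS05,AM08} lets an algorithm run independent experiments on one walk. We prove the following form of this fact in Appendix~\ref{sec:restart}.

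\begin{lemma}\label{lem:restart}
By skipping a random number of steps, at most $n(1+\ln n)$ in expectation, an algorithm can reach a point that is uniform and independent of everything seen before the skipping began.
\end{lemma}

There are at most $n^k2^{2^k}$ juntas. By Hoeffding's bound and a union bound, minimizing disagreements on $O((2^k+k\log n)/\eps^2)$ independent examples solves both tasks. Together with Lemma~\ref{lem:restart}, this gives the bound quoted after Theorem~\ref{thm:main}.

\section{An Address Function That Random Walks Read Slowly}\label{sec:address}

In this section and the next, $n\geq k^{11}$, and $L$ is an even integer with $L_0\leq L\leq k$. Here $L_0$ is a sufficiently large absolute constant, so $k$ is large as well. Put
\[q=L^3,\qquad b=k^7,\qquad\kappa=\sqrt k/\tau\;,\]
where $\tau$ is the number that a standard normal variable exceeds with probability $1/q$. Then $1\leq\tau\leq\sqrt{2\ln q}$, and hence
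\begin{equation}\label{eqn:kappa}
\sqrt k\ \geq\ \kappa\ \geq\ \sqrt{\frac{k}{6\ln L}}\ \geq\ \sqrt{\frac{k}{6\ln k}}\;.
\end{equation}

Fix disjoint {\em blocks} $B_1,\ldots,B_q\subseteq[n]$ of size~$b$. At a point $x$, the block $B_a$ is {\em low} if $\sum_{i\in B_a}x_i\leq\tau\sqrt b$, and it is {\em high} if $\sum_{i\in B_a}x_i\geq(\tau+1/\tau)\sqrt b$. Define
\[\addr(x)=\begin{cases}a&\text{if $B_a$ is high and all other blocks are low,}\\0&\text{if there is no such $a\in[q]$.}\end{cases}\]
Let $\gamma=\Pr[\addr(x)\neq0]$. By symmetry, each nonzero address has probability $\gamma/q$. The next lemma is proved in Appendix~\ref{sec:static}.

\begin{lemma}\label{lem:static}
We have $\gamma\geq1/600$, and $\Pr[\addr(x)\neq\addr(x\odot e_i)]\leq2/\sqrt b$ for every $i\in[n]$.
\end{lemma}

Let $X$ be a set of $k$ coordinates outside of the blocks, and call $x|_X$ the {\em row} of~$x$. To see a second address in the same row, the walk must either change the address unusually fast or be in that row unusually late.

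\begin{lemma}\label{lem:move}
Start the walk at any fixed point $x^0$ with $\addr(x^0)\neq0$. The probability that some $t\leq m$ satisfies $x^t|_X=x^0|_X$ and $\addr(x^t)\notin\{0,\addr(x^0)\}$ is at most
\[\xi=e^{-\kappa/20}+2^{1-k}\cdot\frac{mk}{n}\;.\]
\end{lemma}
\begin{proof}
We split the time at $t^*=\kappa n/k$.

{\em Early times.} If a different nonzero address appears by time $t^*$, then some block that is low at time $0$ is high by time~$t^*$. Fix a block that is low at time $0$, and let $s_t$ be the sum of its coordinates at time~$t$. Put
\[\lambda=\tfrac18\sqrt{k/b}\qquad\text{and}\qquad\psi(s)=\cosh\big(\lambda\cdot\max\{s-\tau\sqrt b,0\}\big)\;.\]
A step hits the block with probability $b/n$, and it then changes the sum $s$ by $\pm2$. We claim that after a hit, the expected value of $\psi$ is at most $\cosh(2\lambda)\psi(s)$. If $s<\tau\sqrt b$, this holds because $\psi(s)=1$ and $\psi(s\pm2)\leq\cosh(2\lambda)$. Otherwise $s>0$, so the sum goes up with probability at most $1/2$. As $\psi$ is nondecreasing, the expected value is at most
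\[\tfrac12\cosh\big(\lambda(s-\tau\sqrt b+2)\big)+\tfrac12\cosh\big(\lambda(s-\tau\sqrt b-2)\big)=\cosh(2\lambda)\psi(s)\;.\]
This proves the claim. Since $\lambda\leq1$, we have $\cosh(2\lambda)\leq1+4\lambda^2$, and so
\[\E[\psi(s_{t+1})\mid x^0,\ldots,x^t]\leq(1+4\lambda^2b/n)\,\psi(s_t)\leq e^{k/(16n)}\psi(s_t)\;.\]
Thus $e^{-kt/(16n)}\psi(s_t)$ is a nonnegative supermartingale that starts at~$1$. If the block is high at a time $t\leq t^*$, the supermartingale is then at least $e^{-\kappa/16}\cosh(\kappa/8)\geq\frac12e^{\kappa/16}$. By the maximal inequality and a union bound over the blocks, early times contribute at most $2qe^{-\kappa/16}$.

{\em Late times.} Let $r_t=\Pr[x^t|_X=x^0|_X]$. Expanding the indicator of this event in characters and using $n\geq2k$, we get
\[r_t=2^{-k}\sum_{S\subseteq X}\Big(1-\frac{2|S|}{n}\Big)^t\leq\Big(\frac{1+e^{-2t/n}}{2}\Big)^k\;.\]
We have $\kappa/k\leq1/2$, and $e^{-2s}\leq1-s$ for $0\leq s\leq1/2$. Hence $r_t\leq e^{-\kappa/2}$ for all $t\geq t^*$. For $t\geq n\ln k$, we also have $r_t\leq2^{-k}(1+k^{-2})^k\leq2^{1-k}$.

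Suppose that the walk is in the row of $x^0$ at some time in $[t^*,m]$, and consider the last such time. Either it is $m$, or the next step flips a coordinate of~$X$. So late times, which exist only if $m\geq t^*$, contribute at most
\[r_m+\frac kn\sum_{t^*\leq t<m}r_t\ \leq\ (1+k\ln k)\,e^{-\kappa/2}+2^{1-k}\cdot\frac{mk}n\;.\]
Finally, $q\leq k^3$ and~(\ref{eqn:kappa}) give $2qe^{-\kappa/16}+(1+k\ln k)e^{-\kappa/2}\leq e^{-\kappa/20}$ for large~$k$.
\end{proof}

Say that the walk {\em touches} the pair $(u,a)\in\{-1,1\}^k\times[q]$ if $x^t|_X=u$ and $\addr(x^t)=a$ for some $t\leq m$.

\begin{proposition}\label{prop:slow}
Let $M=\min\{e^{\kappa L/40},\,2^{(1-2/L)k-2}\}$ and $m\leq Mn/k$. With probability at least $0.99$, a random walk of length $m$ touches at most $L$ pairs in every row.
\end{proposition}
\begin{proof}
Fix a row $u$. Let $t_0$ be the first time at which the walk is in row $u$ with a nonzero address. Let $t_{j+1}$ be the first time after $t_j$ at which it is in row $u$ with an address outside of $\{0,\addr(x^{t_j})\}$. If more than $L$ pairs in row $u$ are touched, then $t_L\leq m$. By the strong Markov property and Lemma~\ref{lem:move},
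\[\Pr[t_L\leq m]\leq\Pr[t_0\leq m]\cdot\xi^L\;.\]
The sum of $\Pr[t_0\leq m]$ over all $u$ is at most the expected number of rows visited, which is at most $1+mk/n\leq2M$. Moreover,
\[\xi^L\leq(2e^{-\kappa/20})^L+(2^{2-k}M)^L\leq(2e^{-\kappa/20})^L+2^{-2k}\;.\]
The failure probability is therefore at most $2M\xi^L\leq2(2e^{-\kappa/40})^L+2^{1-k}\leq0.01$.
\end{proof}

\section{The Lower Bound for Selection and Estimation}\label{sec:lower}

Take $\nu_0,\nu_1$ from Lemma~\ref{lem:priors}. A {\em table of type $\beta\in\{0,1\}$} is a random function $\sigma:\{-1,1\}^k\times[q]\ra\{-1,1\}$ with independent rows. To generate row $u$, draw $\mu\sim\nu_\beta$, and then draw $\sigma(u,1),\ldots,\sigma(u,q)$ independently with mean~$\mu$. We also set $\sigma(u,0)=0$. Put
\[v_\beta=\gamma\cdot\E_{\mu\sim\nu_\beta}|\mu|\qquad\text{and}\qquad\eta=3L^{-3/2}\;.\]
By Lemmas~\ref{lem:priors} and~\ref{lem:static}, $v_1-v_0\geq1/(1200L)$. Since $L$ is large,
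\begin{equation}\label{eqn:gap}
(v_1-2\eta)-(v_0+2\eta)\geq\frac1{2400L}\;.
\end{equation}
We first determine how well juntas can fit a single table.

\begin{lemma}\label{lem:table}
Let $X$ be a set of $k$ coordinates outside of the blocks, let $\sigma$ be a table of type $\beta$, and let $F(x)=\sigma(x|_X,\addr(x))$. With probability at least $0.99$, all of the following hold:
\begin{enumerate}[(a)]
\item $\|A_XF\|_1\geq v_\beta-\eta$;
\item $\|A_JF\|_1\leq v_\beta+\eta$ for all $J$ with $|J|\leq k$;
\item $\|A_JF\|_1\leq\eta$ for all $J$ with $|J|\leq k$ and $|J\cap X|\leq k/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta=\eta/3=q^{-1/2}\geq k^{-3/2}$, and let $\bar\sigma(u)=\frac1q\sum_{a\in[q]}\sigma(u,a)$. Then $A_XF(x)=\gamma\,\bar\sigma(x|_X)$. The $2^k$ variables $\bar\sigma(u)$ are independent, lie in $[-1,1]$, and have mean $0$ because $\nu_\beta$ is symmetric. Given the parameter $\mu$ of its row, $\bar\sigma(u)$ has mean $\mu$ and variance at most $1/q$. Hence $\E|\bar\sigma(u)|$ is within $\zeta$ of $\E|\mu|$. By Hoeffding's bound,
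\begin{equation}\label{eqn:full}
\big|\,\|A_XF\|_1-v_\beta\big|\leq2\zeta
\end{equation}
except with probability $2\exp(-2^k\zeta^2/2)$.

If $I\subseteq X$ and $|I|\leq k/2$, then each value of $A_IF$ is $\gamma$ times an average of at least $2^{k/2}$ of the variables $\bar\sigma(u)$. There are at most $3^k$ such averages in total. So, except with probability $2\cdot3^k\exp(-2^{k/2}\zeta^2/2)$,
\begin{equation}\label{eqn:half}
\|A_IF\|_1\leq\zeta\qquad\text{for all }I\subseteq X\text{ with }|I|\leq k/2\;.
\end{equation}
The two failure probabilities sum to less than $0.01$.

Now let $|J|\leq k$, and obtain $F'$ from $F$ by averaging over the coordinates in $J\setminus X$. These affect $F$ only through the address. Averaging over them one at a time and using Lemma~\ref{lem:static}, we get
\[\|F-F'\|_1\leq\sum_{i\in J\setminus X}\tfrac12\E|F(x)-F(x\odot e_i)|\leq\frac{2k}{\sqrt b}\leq\zeta\;.\]
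Since $A_JF'=A_{J\cap X}F$, it follows that
\[\|A_JF\|_1\leq\|A_{J\cap X}F\|_1+\zeta\leq\|A_XF\|_1+\zeta\;.\]
Thus (a) and (b) follow from~(\ref{eqn:full}), and (c) follows from~(\ref{eqn:half}).
\end{proof}

The hard functions let two tables compete with each other.

\begin{restated}[Restatement of Theorem~\ref{thm:main}]
For $k\geq k_0$, $n\geq k^{11}$, and $0<\eps\leq\eps_0$, neither selection nor estimation can be solved with accuracy $\eps$ from a walk that is shorter than~(\ref{eqn:main}).
\end{restated}
\begin{proof}
Let $L$ be the largest even integer that is at most $\min\{k,1/(20000\eps)\}$. For suitable $k_0$ and $\eps_0$, we have $L\geq L_0$. We show that both tasks require $m>Mn/k$, with $M$ as in Proposition~\ref{prop:slow}.

{\em The functions.} Choose disjoint sets $X_1,X_2,Z$ outside of the blocks, with $|X_1|=|X_2|=k$ and $|Z|=k+1$. There is room for them since $qb\leq k^{10}$. Given types $(\beta_1,\beta_2)$, draw independent tables $\sigma_1,\sigma_2$ of these types. Let $F_j(x)=\sigma_j(x|_{X_j},\addr(x))$ and
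\[f(x)=\begin{cases}
F_1(x)&\text{if }\addr(x)\neq0\text{ and }\chi_Z(x)=1,\\
F_2(x)&\text{if }\addr(x)\neq0\text{ and }\chi_Z(x)=-1,\\
\chi_Z(x)&\text{if }\addr(x)=0.
\end{cases}\]
This function is Boolean, and
\[f=\frac{F_1+F_2}2+\chi_Z\cdot\Big(\frac{F_1-F_2}2+\one[\addr=0]\Big)\;.\]
The expression in parentheses does not depend on the variables in $Z$, and a set $J$ with $|J|\leq k$ misses one of them. So $A_J$ annihilates the second summand, and by~(\ref{eqn:optJ}),
\[\opt_J(f)=\tfrac12-\tfrac14\|A_JF_1+A_JF_2\|_1\;.\]

{\em A solution reveals the types.} Put $d_0=\frac12-\frac14(v_0+2\eta)$ and $d_1=\frac12-\frac14(v_1-2\eta)$. By~(\ref{eqn:gap}),
\[d_0-d_1\geq\frac1{9600L}>2\eps\;.\]
With probability at least $0.98$, both tables satisfy the conclusions of Lemma~\ref{lem:table}. Assume that they do. If $\beta_j=1$, then (a) for table $j$ and (c) for the other table give $\opt_{X_j}(f)\leq d_1$. If $|J|\leq k$, $|J\cap X_j|\leq k/2$, and the other table has type $0$, then (c) for table $j$ and (b) for the other table give $\opt_J(f)\geq d_0$. No set of size at most $k$ contains more than half of both $X_1$ and~$X_2$. We conclude:
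\begin{itemize}
\item For types $(0,0)$, $\opt(f)\geq d_0$. For types $(1,0)$, $\opt(f)\leq d_1$.
\item For types $(1,0)$, every correct answer $J$ to selection has $|J\cap X_1|>k/2$. For types $(0,1)$, every correct answer has $|J\cap X_2|>k/2$, and hence $|J\cap X_1|<k/2$.
\end{itemize}
An algorithm for either task therefore yields an event that has probability at least $0.98\cdot\frac23>0.65$ under one pair of types and less than $0.35$ under another.

{\em A short walk hides the types.} Let $m\leq Mn/k$. The points $x^0,\ldots,x^m$ are independent of the tables. Apply Proposition~\ref{prop:slow} to $X_1$ and to $X_2$. With probability at least $0.98$, the points touch at most $L$ entries in each row of each table. Fix such a sequence of points. Its labels are determined by the touched entries. In a table of type $\beta$, any $r\leq L$ given entries of one row take the values $y_1,\ldots,y_r$ with probability
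\[\E_{\mu\sim\nu_\beta}\Big[\prod_{i=1}^r\frac{1+y_i\mu}2\Big]\;.\]
By Lemma~\ref{lem:priors}, this does not depend on~$\beta$. As all rows are independent, the conditional distribution of the labels does not depend on the types. So for any two pairs of types, the labeled walks are at total variation distance at most $0.02$. This rules out the event above, and hence $m>Mn/k$.

{\em The value of $M$.} If $k\leq1/(20000\eps)$, then $L\geq k-1$. In this case $e^{\kappa L/40}\geq2^k$ by~(\ref{eqn:kappa}), and so $M\geq2^{k-5}$. Otherwise $1/(40000\eps)\leq L\leq1/\eps$, and~(\ref{eqn:kappa}) gives
\[\frac{\kappa L}{40}\geq\frac{c\sqrt k}{\eps\sqrt{\ln(1/\eps)}}\qquad\text{and}\qquad\frac2L\leq C\eps\]
for absolute constants $c,C>0$. In both cases, $Mn/k$ is at least~(\ref{eqn:main}).
\end{proof}

The proof conceals nothing but the two tables. In particular, selection remains hard when the algorithm is told two sets of which one is near-optimal, and only has to pick that one.

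The last column of the table in Section~\ref{sec:intro} follows as well. Among $o(2^{k/2})$ independent examples, with high probability no row occurs twice, so the same functions give the usual birthday bound. The lower bound in the last entry follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:restart}. The upper bounds are those of Section~\ref{sec:model}.

\section{A Nearly Matching Algorithm}\label{sec:upper}

By~(\ref{eqn:optJ}), it suffices to estimate $\|A_Jf\|_1$ for all candidate sets~$J$. We cut the walk into pieces of random length. A {\em hop} repeats the following: stop with probability $k/(n+k)$, and otherwise take one step. Its expected length is $n/k$. A hop {\em avoids} $J$ if none of its steps flips a coordinate in~$J$. For $|J|=k$, define the operator
\[W_Jg(x)=2\E\big[\one[\text{the hop avoids }J]\cdot g(y)\big]\;,\]
where the hop starts at $x$ and ends at~$y$. If $d=|S\setminus J|$, then $\E_i[\one[i\notin J]\chi_S(e_i)]=(n-k-2d)/n$. Summing over the length of the hop gives
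\begin{equation}\label{eqn:W}
W_J\chi_S=\frac{2k}{n+k}\sum_{t\geq0}\Big(\frac{n-k-2d}{n+k}\Big)^t\chi_S=\frac{k}{k+d}\,\chi_S\;.
\end{equation}

\begin{lemma}\label{lem:estimator}
There are $H=O(\sqrt k/\eps)$ and $\Lambda=\exp(O(\sqrt k/\eps))$ with the following property. From $H$ consecutive labeled hops that start at a uniform point, one can compute for any $J$ of size $k$ a number $Y_J$ such that
\[|Y_J|\leq\Lambda\qquad\text{and}\qquad\big|\E[Y_J]-\|A_Jf\|_1\big|\leq\eps/4\;.\]
Apart from reading the hops, this takes time $\exp(O(\sqrt k/\eps))$.
\end{lemma}
\begin{proof}
Let $r=\lceil2\sqrt k\rceil$, let $p$ be the least even integer with $p\geq8/\eps$, and let $H=6pr$. The polynomial
\[P(w)=\frac{T_r((1+1/k)w)}{T_r(1+1/k)}\]
satisfies $P(1)=1$ and $|P(w)|\leq1/4$ for $0\leq w\leq k/(k+1)$. The absolute values of its coefficients sum to at most~$6^r$. By~(\ref{eqn:W}), the operator $Q=P(W_J)$ fixes $\chi_S$ if $S\subseteq J$, and otherwise multiplies it by a number of absolute value at most $1/4$. Let $D_0$ be the identity, and let $D_j=Q^j-Q^{j-1}$ for $j\geq1$. Then $\|D_j\|\leq5\cdot4^{-j}$ for $j\geq1$, and
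\begin{equation}\label{eqn:series}
A_J=\sum_{j\geq0}D_j\;,\qquad\sum_{j\geq0}2^j\|D_j\|\leq6\;.
\end{equation}

Let $\Phi$ be multiplication by $f$, so that $\|\Phi\|=1$. If $g$ depends only on the variables in $J$, then $A_J\Phi g=g\cdot A_Jf$. By induction on $\ell$,
\[\E[(A_Jf)^\ell]=\langle1,(A_J\Phi)^\ell1\rangle=\sum_{j_1,\ldots,j_\ell\geq0}\langle1,D_{j_1}\Phi\cdots D_{j_\ell}\Phi1\rangle\;.\]
By~(\ref{eqn:series}), the terms with $j_1+\dots+j_\ell>6p$ contribute at most $2^{-6p}6^\ell$ in absolute value. Take the coefficients $\alpha_\ell$ from~(\ref{eqn:abs}), and put
\[V=\sum_{\ell=0}^p\alpha_\ell\sum_{j_1+\dots+j_\ell\leq6p}\langle1,D_{j_1}\Phi\cdots D_{j_\ell}\Phi1\rangle\;.\]
Since $|A_Jf|\leq1$, we obtain
\[\big|V-\|A_Jf\|_1\big|\leq\frac1p+2\cdot3^p\cdot2^{-6p}6^p\leq\frac2p\leq\frac\eps4\;.\]

It remains to find a bounded unbiased estimator for~$V$. Each $D_j$ is a polynomial in $W_J$ of degree at most $rj$, and the absolute values of its coefficients sum to at most $12^{rj}$. The inner sum in $V$ has $\binom{6p+\ell}{\ell}\leq2^{7p}$ terms. Expanding all products, we get
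\[V=\sum_hc_h\langle1,W_J^{h_1}\Phi\cdots W_J^{h_\ell}\Phi1\rangle\;,\qquad\sum_h|c_h|\leq2\cdot3^p\cdot2^{7p}\cdot12^H\;.\]
Here $h=(h_1,\ldots,h_\ell)$ ranges over the $2^{O(H)}$ tuples of nonnegative integers with $\ell\leq p$ and sum at most~$H$. The coefficients $c_h$ depend only on $k$ and~$\eps$.

Let $y^0$ be the starting point, and let $y^1,\ldots,y^H$ be the endpoints of the hops. For a tuple $h$, write $s_i=h_1+\dots+h_i$. Define
\[Y_J=\sum_hc_h\cdot2^{s_\ell}\cdot\one[\text{the first $s_\ell$ hops avoid }J]\cdot\prod_{i=1}^\ell f(y^{s_i})\;.\]
By the Markov property and the definition of $W_J$, the summand for $h$ has expectation $c_h\langle1,W_J^{h_1}\Phi\cdots W_J^{h_\ell}\Phi1\rangle$. Thus $\E[Y_J]=V$, and $|Y_J|\leq2^H\sum_h|c_h|=\exp(O(H))$.
\end{proof}

The hops are drawn without reference to $J$, so the same ones serve all candidates. To keep the running time polynomial in $n$, we first reduce the number of candidates. The Bounded Sieve, which does this in~\cite{AM08}, costs $2^{O(k)}$ steps, so we use influences instead.

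\begin{lemma}\label{lem:sieve}
From a walk of expected length $n\log^2n\cdot\poly(k/\eps)$, one can efficiently find a set $R$ that, with probability at least $0.9$, satisfies $k\leq|R|\leq32k^2/\eps^2$ and contains a set $J$ of size $k$ with $\opt_J(f)\leq\opt(f)+\eps/2$.
\end{lemma}
\begin{proof}
Start at a uniform point $x$, and let $x'$ be the point reached after a Poisson number of steps with mean $n/k$. The coordinates are flipped independently, each a Poisson number of times with mean $1/k$. So $\E[\chi_S(x\odot x')]=\rho^{|S|}$ for $\rho=e^{-2/k}$. Expanding $f$, we get
\[I_i:=\E[f(x)f(x')(x_ix'_i-\rho)]=(1-\rho^2)\sum_{S\ni i}\rho^{|S|-1}\hat f(S)^2\;.\]
We have $(1-\rho)d\rho^{d-1}\leq1$ for all integers $d\geq1$, and $(1-\rho^2)\rho^k\geq(1-e^{-4})e^{-2}/k\geq1/(8k)$. Therefore
\[\sum_{i=1}^nI_i\leq2\qquad\text{and}\qquad\sum_{S\ni i,\,|S|\leq k}\hat f(S)^2\leq8kI_i\;.\]

Let $\theta=\eps^2/(8k^2)$. Use Lemma~\ref{lem:restart} to draw $O(\theta^{-2}\log n)$ independent pairs $(x,x')$. With probability at least $0.9$, they give estimates of all $I_i$ to within $\theta/4$. Let $R$ consist of the coordinates whose estimate is at least $3\theta/4$. Then $|R|\leq4/\theta$, and $I_i<\theta$ for all $i\notin R$. If $|R|<k$, pad $R$ to size~$k$. For an optimal set $J^*$,
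\[\|A_{J^*}f-A_{J^*\cap R}f\|_2^2\leq\sum_{i\in J^*\setminus R}\ \sum_{S\ni i,\,|S|\leq k}\hat f(S)^2\leq8k^2\theta=\eps^2\;.\]
By~(\ref{eqn:optJ}), any $J\subseteq R$ of size $k$ that contains $J^*\cap R$ has the required property.
\end{proof}

\begin{restated}[Restatement of Theorem~\ref{thm:upper}]
Algorithm~\ref{alg:select} solves selection and estimation with accuracy $\eps$ from $n\log^2n\cdot\exp(O(\sqrt k/\eps))$ steps, in time $\poly(n)\cdot(k/\eps)^{O(k)}\cdot\exp(O(\sqrt k/\eps))$.
\end{restated}

\begin{algorithm}[htb]
\caption{SelectVariables}\label{alg:select}
\begin{algorithmic}[1]
\STATE {\bf Input} $k$, $\eps$, and a random walk labeled by $f$
\STATE Compute $R$ as in Lemma~\ref{lem:sieve}. Give up if $|R|>32k^2/\eps^2$.
\STATE Repeat $N=O(\Lambda^2\eps^{-2}k\log n)$ times: restart by Lemma~\ref{lem:restart} and record $H$ hops.
\STATE For each $J\subseteq R$ of size $k$, let $\bar Y_J$ be the mean of the $N$ values of $Y_J$.
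\STATE {\bf Return} a set $J$ that maximizes $\bar Y_J$, and the number $(1-\bar Y_J)/2$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
The $N$ repetitions are independent of each other and of~$R$. By Hoeffding's bound and a union bound over at most $n^k$ sets, with probability at least $0.9$ every $\bar Y_J$ is within $\eps/4$ of its expectation. By Lemma~\ref{lem:estimator}, every $(1-\bar Y_J)/2$ is then within $\eps/4$ of $\opt_J(f)$. If also $R$ is as in Lemma~\ref{lem:sieve}, the returned set satisfies $\opt_J(f)\leq\opt(f)+\eps$, and the returned number is within $3\eps/4$ of $\opt(f)$.

The expected number of steps is at most
\[n\log^2n\cdot\poly(k/\eps)+N\cdot\big(n(1+\ln n)+Hn/k\big)=n\log^2n\cdot\exp(O(\sqrt k/\eps))\;.\]
We request ten times this many steps and give up if they run out. By Markov's inequality, the total failure probability is at most~$0.3$. The time bound holds since at most $(32k^2/\eps^2)^k$ sets are scored.
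\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:restart}}\label{sec:restart}

Proceed in rounds, tossing a fair coin in each. On heads, take one step of the walk and mark the flipped coordinate. On tails, stay in place and mark a uniformly chosen coordinate. Stop once all coordinates are marked. By the coupon collector bound, the expected number of rounds is at most $n(1+\ln n)$.

In each round, the marked coordinate is uniform and independent of the coin. Condition on the past and on the sequence of marks, which determines when we stop. The coins are still independent and fair, and every coordinate is governed by at least one of them. Hence the parities of the numbers of flips of the $n$ coordinates are independent and uniform, and so the final point is uniform. \qed

\section{Proof of Lemma~\ref{lem:static}}\label{sec:static}

Let $G$ be a standard normal variable with density $\varphi$. Using $\tau\geq1$ and $\Pr[G\geq\tau]\leq\varphi(\tau)/\tau$, we obtain
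\[\Pr[G\geq\tau+1/\tau]\geq\frac{\varphi(\tau+2/\tau)}\tau\geq e^{-4}\cdot\frac{\varphi(\tau)}\tau\geq\frac{e^{-4}}q\;.\]
The Berry--Esseen error is at most $b^{-1/2}\leq1/(q\sqrt k)$. So for large $k$, a block is high with probability at least $1/(60q)$, and it fails to be low with probability at most $2/q$. The blocks are independent, whence
\[\gamma\geq q\cdot\frac1{60q}\cdot\Big(1-\frac2q\Big)^{q-1}\geq\frac1{600}\;.\]

For the second claim, we may assume that $i$ lies in a block. Flipping $x_i$ changes the address only if it moves the sum of this block across one of the two thresholds. For each threshold, this happens for at most one attainable value of the sum of the other $b-1$ coordinates. Each such value has probability at most $1/\sqrt b$. \qed

\end{document}
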